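# Constant-Factor Approximation of $r$-Gather with Polylogarithmic Stretch

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $r$-gather of a connected edge-weighted graph is a partition of its nodes into clusters of size at least $r$. It is *$\alpha$-ratio-convex* if restricting paths to a cluster stretches the distances between its members by at most a factor $\alpha$. We determine, up to a polynomial, how large $\alpha$ must be for this constraint to cost only a constant factor in diameter. For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds an $O(\log^{15} r)$-ratio-convex $r$-gather whose diameter is at most $4+\varepsilon$ times the unrestricted optimum. Conversely, for large $r$ and $\alpha$ below a constant multiple of $\log r$, the loss in diameter is unbounded, already on unweighted graphs of bounded degree. In the previous guarantee, both the stretch and the approximation factor could be linear in the number $n$ of nodes. The algorithm rests on a new structural theorem: every weighted graph has a hierarchy of low-diameter partitions in which any two nearby cells are joined by an edge. Consequently, *every* union of cells preserves short distances up to a factor polylogarithmic in $n$.

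**Keywords:** $r$-gather · anonymity · approximation algorithms · convexity · low-diameter decomposition · cluster aggregation

## 1 Introduction

A common way to protect a location is to disclose only a group of at least $r$ locations that contains it [2]. In a network, such a group should be small in diameter, and it should be possible to travel between its members without leaving it. We ask whether both goals can be met in every network.

Van Dijk, Kißler, Plätz, Richter, and Rollin [10] formalized the second goal. They call a cluster *$\alpha$-ratio-convex* if any two of its members are joined, inside the cluster, by a path at most $\alpha$ times as long as their distance in the graph. They also described the two ends of this scale. Mere connectivity costs a constant factor in diameter, and a $4$-approximation can be computed in polynomial time. For $\alpha<\frac54$, the cost is unbounded.

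**Motivation.** The range in between is the one that matters for anonymous routing [6,10], where $\alpha$ bounds the detour of a user who must stay inside the disclosed cluster. For this range, [10] gives a $t$-ratio-convex $3t$-approximation, where $t$ is the stretch of a minimum spanning tree. Since $t$ can be $n-1$, this leaves open whether short detours are compatible with a constant approximation factor.

The difficulty is that clusters compete for nodes. If two members of a cluster are close in the graph but far apart in the cluster, one would like to add the path between them. Its nodes belong to other clusters, which may need them for the same purpose. Such conflicts occur at all distance scales at once.

**Our contribution.** We show that the stretch needed for a bounded loss in diameter is $(\log r)^{\Theta(1)}$, independently of $n$. Section 2 proves the lower bound $\Omega(\log r)$ (Theorem 2). Section 4 gives a polynomial-time $(4+\varepsilon)$-approximation with stretch $O(\log^{15}r+\varepsilon^{-1}\log^{10}r)$ for every connected weighted graph (Theorem 9). The approximation factor is measured against the *unrestricted* optimum. Up to $\varepsilon$, it equals the polynomial-time factor that [10] obtains for connectivity alone.

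Section 3 contains the main tool. In a brick wall, two bricks either share part of a side or are well separated. We construct partitions with the analogous property in arbitrary graphs: the cells have strong diameter at most $L$, and any two cells within distance $L/O(\log^6 n)$ are joined by an edge. These *brick partitions* can be nested across all scales. It follows that every union of cells has stretch $O(\log^{15} n)$ on the pairs within that distance (Corollary 7). A clustering algorithm that moves whole cells therefore never has to repair a short distance.

**Related work and terminology.** The $r$-gather problem is due to Aggarwal et al. [2]. Our greedy choice of centers follows Armon's Best-or-Rest algorithm [4] and its Best-or-Fill variant [10].

Several known decompositions control how clusters meet. In a *sparse* partition every small ball meets few clusters, and in a *scattering* partition every short shortest path does [12]. In a *shortcut* partition, nearby clusters are few hops apart in the cluster graph [9]. These properties allow a short path to pass through third clusters, so they do not bound the stretch of an induced subgraph. For that purpose we reduce the number of hops to one. In doubling quasiconvex spaces, Rajala [15] uses sets that either touch or are well separated, at every scale, to approximate a domain by a uniform domain. We use the same principle, for a partition and without a bound on the dimension.

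**Comparison to previous work.** Technically, the closest work is on hierarchies of strong sparse partitions [7,8]. We take from it the bottom-up approach and the use of *cluster aggregation*. Our Lemma 12 is a local version of the $O(\log^2 n)$ aggregation bound of [7]. We also use ball growing [5] and Voronoi cells with shifted start times [12,14]. Connecting a new cluster to earlier ones by a skeleton of paths is familiar from cop decompositions of minor-free graphs [1,9]. There, the skeleton lies in the unclustered part of the graph. Ours cuts through earlier cells, and the main work is to show that this process stops quickly and destroys no connection made before. The lower bound uses the high-girth graphs without matching cuts of Feghali, Lucke, Paulusma, and Ries [11], arranged in a chain like the gadgets of [10].

## 2 Relations between Stretch and Diameter

Throughout, $G=(V,E)$ is a connected undirected graph with $n$ nodes and positive edge lengths $\ell$. For running times, all inputs are rational and given in binary. We write $\mathrm d=\mathrm d_G$ for the shortest-path distance and $B(x,R)$ for the closed ball of radius $R$ around $x$. The *strong diameter* of $C\subseteq V$ is the diameter of $G[C]$. We assume $2\le r\le n$.

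**Definition 1** ([10]). An *$r$-gather* is a partition of $V$ into clusters with at least $r$ nodes each. Its *cost* is the largest distance in $G$ between two nodes of one cluster. It is *$\alpha$-ratio-convex* if $\mathrm d_{G[C]}(u,v)\le\alpha\,\mathrm d_G(u,v)$ for every cluster $C$ and all $u,v\in C$.

Let $d^*$, $d^*_{\rm conn}$ and $d^*_{\alpha\text{-ratio}}$ be the minimum costs of an unrestricted, a connected and an $\alpha$-ratio-convex $r$-gather. On unweighted graphs, $d^*\le d^*_{\rm conn}\le 2r-2$ [10]. No such bound holds for constant stretch once $r$ is large.

**Theorem 2.** *For every sufficiently large $r$ and every $M$, there is an unweighted graph of maximum degree $28$ with $d^*_{\rm conn}\le 2r-2$ and $d^*_{\alpha\text{-ratio}}\ge M$ for all $1\le\alpha\le\frac13\log_{13}r-2$.*

*Proof.* For large $r$ there is a prime $p\equiv1\pmod 4$ with $13<r^{1/3}/2\le p\le r^{1/3}$. Lubotzky, Phillips, and Sarnak [13] construct a connected $14$-regular graph $X$ with fewer than $p^3\le r$ nodes, girth $g\ge2\log_{13}p$, and second-largest eigenvalue at most $2\sqrt{13}$. Note that $g-2>2\alpha$.

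By the eigenvalue bound on edge expansion [3], every set $S$ of at most half of the nodes is left by at least $(7-\sqrt{13})|S|$ edges. As observed in [11], every bipartition of $X$ into non-empty sides therefore has a node with two neighbors on the other side.

Assume that $M\ge r$ is an integer. Take copies $X_1,\dots,X_M$ of $X$ with two marked nodes each, and identify the second marked node of $X_i$ with the first one of $X_{i+1}$. Consider an $\alpha$-ratio-convex $r$-gather of this graph. Its clusters are connected and larger than $X$. Hence a cluster that meets $X_i$ contains a marked node of $X_i$, and at most two clusters meet $X_i$.

If there are two, then one of them, $C$, contains two neighbors $u,v\in X_i$ of a node $x\in X_i\setminus C$. A shortest $u$-$v$-path in $G[C]$ stays in $X_i$ and forms a cycle with $x$. Its length is at least $g-2>2\alpha$, a contradiction. So every copy lies in one cluster. The whole graph is then a single cluster, of diameter at least $M$. ∎

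## 3 Hierarchies of Brick Partitions

**Definition 3.** A partition of $V$ into *cells* is an *$(L,\delta)$-brick partition* if every cell has strong diameter at most $L$, and any two distinct cells at distance at most $\delta$ are joined by an edge of length at most $L$.

Two nodes at distance at most $\delta$ are then joined by a path of length at most $3L$ that uses only their own cells.

**Remark 4.** The ratio $L/\delta$ cannot be constant. Let $X$ be the graph above, and suppose that it has an $(L,2)$-brick partition with $2L+3<g$. Every cell induces a tree, so some node $x$ has two neighbors outside its cell. Their cells are equal or adjacent, which gives a cycle through $x$ of length at most $2L+3$. This is impossible, so $L=\Omega(\log|X|)$.

The core of the paper is that any partition of small strong diameter can be coarsened to a brick partition. We state this under a local size bound, which will let us replace $n$ by $r$.

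**Theorem 5.** *Let $q\ge2$ be an integer, let $a>0$, and put $\delta=q^3a$ and $L=200q^9a$. Suppose that every ball of radius $qL$ has fewer than $2^q$ nodes. Given a partition of $V$ into sets of strong diameter at most $a$, called atoms, one can compute in polynomial time an $(L,\delta)$-brick partition whose cells are unions of atoms.*

*Proof sketch.* Cells are born in $q$ phases and can only shrink afterwards. Each cell grows from a skeleton at unit speed, which gives every node an arrival time. A phase only takes nodes whose arrival time exceeds a threshold, and the threshold rises from phase to phase.

A new cell extends its skeleton into every older cell that it approaches. It follows the older cell back to an arrival time below the next threshold, so the resulting contact is permanent. An extension can bring further cells within reach. However, a chain of $q$ extensions would join two cells born in the same phase, and these are too far apart. The full proof is in Appendix A. ∎

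**Theorem 6.** *Let $q\ge2$ be an integer and $\Delta>0$, and suppose that every ball of radius $q\Delta$ has fewer than $2^q$ nodes. Put $\delta_0=\Delta/(200q^6)$ and $\kappa=120000\,q^{15}$. One can compute in polynomial time a $(\Delta,\delta_0)$-brick partition with the following property. Any nodes $u,v$ with $\mathrm d(u,v)\le\delta_0$ are joined, within the union of their cells, by a path of length at most $\min\{3\Delta,\ \kappa\,\mathrm d(u,v)\}$.*

*Proof.* Let $\Lambda=200q^9$, $L_i=\Delta\Lambda^{-i}$ and $\delta_i=L_i/(200q^6)=q^3L_{i+1}$. Let $m\ge0$ be the first index for which $L_m$ is smaller than every edge length. It is polynomial in the input size, and the singletons form an $(L_m,\delta_m)$-brick partition $\mathcal P_m$. For $i=m-1,\dots,0$, Theorem 5 with $a=L_{i+1}$ coarsens $\mathcal P_{i+1}$ to an $(L_i,\delta_i)$-brick partition $\mathcal P_i$. We return $\mathcal P_0$.

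For $u\ne v$ with $\mathrm d(u,v)\le\delta_0$, choose $i<m$ with $\delta_{i+1}<\mathrm d(u,v)\le\delta_i$. The cells of $u$ and $v$ in $\mathcal P_i$ contain a $u$-$v$-path of length at most
$$3L_i=600q^6\Lambda\,\delta_{i+1}<\kappa\,\mathrm d(u,v).$$
These cells are contained in the cells of $u$ and $v$ in $\mathcal P_0$, and $L_i\le\Delta$. ∎

The hypothesis always holds for $q=\lfloor\log_2n\rfloor+1$. Pairs in one cell at distance more than $\delta_0$ have stretch at most $\Delta/\delta_0$. This gives the following statement for arbitrary graphs.

**Corollary 7.** *For every connected weighted graph and every $\Delta>0$, one can compute in polynomial time a $(\Delta,\delta_0)$-brick partition with $\delta_0=\Omega(\Delta/\log^6n)$ whose cells are $O(\log^{15}n)$-ratio-convex. Moreover, for every union $W$ of cells and all $u,v\in W$ with $\mathrm d_G(u,v)\le\delta_0$,*
$$\mathrm d_{G[W]}(u,v)\le O(\log^{15}n)\cdot\mathrm d_G(u,v).$$

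## 4 Approximation Algorithm

Let $\rho(v)$ be the distance from $v$ to its $r$-th nearest node, counting $v$ itself. The function $\rho$ is positive and $1$-Lipschitz, and fewer than $r$ nodes are at distance less than $\rho(v)$ from $v$. Moreover $\rho(v)\le d^*$, since the cluster of $v$ in an optimal solution lies in $B(v,d^*)$. Fix $0<\varepsilon\le1$ and put
$$q=\max\{2,\lceil\log_2r\rceil\},\qquad \sigma=\varepsilon/4,\qquad \eta=\sigma/(3000q^4).$$

We first rescale the graph so that small balls contain few nodes. Let $\ell'(xy)=\ell(xy)/\min\{\rho(x),\rho(y)\}$. For every path $P$ starting at $v$,
$$\ell(P)\le\rho(v)/2\ \Longrightarrow\ \ell'(P)\le2\ell(P)/\rho(v),\tag{1}$$
$$\ell'(P)<1/2\ \Longrightarrow\ \ell(P)\le2\ell'(P)\rho(v)<\rho(v).\tag{2}$$
Both follow because $\rho$ differs from $\rho(v)$ by at most $\ell(P)$ on $P$. For (2), this gives $\ell(P)\le\ell'(P)(\rho(v)+\ell(P))$.

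By (2), every $\ell'$-ball of radius less than $\frac12$ has fewer than $r\le2^q$ nodes. We can therefore apply Theorem 6 to the lengths $\ell'$ with $\Delta=\eta/2$. We call the resulting cells *bricks*. By (2), $\rho\le2\rho(v)$ holds on the brick of $v$. In the original lengths, it follows that
$$\text{the brick containing }v\text{ has strong diameter at most }\eta\rho(v).\tag{3}$$

The rest of the algorithm has two stages. The *Best*-stage scans the nodes by increasing $\rho$. It makes $v$ a *center* if all earlier centers are at distance more than $(2+\sigma)\rho(v)$ from $v$. Each center $c$ receives all bricks that meet $B(c,\rho(c))$. The *Fill*-stage distributes the remaining bricks.

**Lemma 8.** *No brick is received by two centers. The remaining bricks can be assigned to the centers in polynomial time such that every node $v$ is joined to its center, inside its cluster, by a path of length at most $(2+\varepsilon/2)\rho(v)$.*

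*Proof sketch.* We process the nodes in thin layers, ordered by their distance to the centers, and apply cluster aggregation to each layer. Only nearby nodes of a layer compete for bricks, so the error depends on $r$ and not on $n$. The errors of the layers form a geometric series. The full proof is in Appendix B. ∎

**Theorem 9.** *Let $G$ be a connected graph with positive edge lengths, let $2\le r\le n$, and let $0<\varepsilon\le1$. One can compute in deterministic polynomial time an $\alpha$-ratio-convex $r$-gather with*
$$\alpha=O\big(\log^{15}r+\varepsilon^{-1}\log^{10}r\big)$$
*in which every cluster has strong diameter at most $(4+\varepsilon)d^*$.*

*Proof.* Take the clusters of Lemma 8. The cluster of $c$ contains $B(c,\rho(c))$ and thus at least $r$ nodes. Its strong diameter is at most $(4+\varepsilon)\max_v\rho(v)\le(4+\varepsilon)d^*$.

Let $u,v$ lie in one cluster $C$, and let $\delta_0=\eta/(400q^6)$ and $\kappa$ be as in Theorem 6. Suppose first that $\mathrm d(u,v)\le\delta_0\rho(u)/2$. By (1), their $\ell'$-distance is at most $2\,\mathrm d(u,v)/\rho(u)\le\delta_0$. Since $C$ is a union of bricks, it contains a $u$-$v$-path $P$ with $\ell'(P)\le3\Delta<\frac12$ and $\ell'(P)\le2\kappa\,\mathrm d(u,v)/\rho(u)$. By (2), $\ell(P)\le4\kappa\,\mathrm d(u,v)$.

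Otherwise, we go through the center:
$$\mathrm d_{G[C]}(u,v)\le3\rho(u)+3\rho(v)\le6\rho(u)+3\,\mathrm d(u,v)\le(12/\delta_0+3)\,\mathrm d(u,v).$$
The claim follows from $\kappa=O(q^{15})$ and $1/\delta_0=O(q^{10}/\varepsilon)$. ∎

Together with Theorem 2, this locates the transition between the convex and the connected end of the scale.

**Corollary 10.** *Let $\alpha^*(r)$ be the infimum of all $\alpha\ge1$ for which $d^*_{\alpha\text{-ratio}}/d^*$ is bounded over all connected weighted graphs with at least $r$ nodes. Then $\alpha^*(r)=\Omega(\log r)$ and $\alpha^*(r)=O(\log^{15}r)$.*

## 5 Conclusion

Every connected weighted graph has an $r$-gather whose diameter is within a constant factor of the optimum and whose stretch is polylogarithmic in $r$. In general, logarithmic stretch is necessary. The upper bound comes from brick partitions, which make all unions of cells locally ratio-convex at once.

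Our bounds are asymptotic, and we have not optimized the constants or the exponent $15$. Is $\alpha^*(r)=\Theta(\log r)$? And does constant stretch suffice on planar graphs? The graphs of Theorem 2 are not planar, so they do not rule this out.

## A Deferred Material for Section 3

This appendix proves Theorem 5.

### A.1 Halving and Aggregation

**Lemma 11.** *Let $U_0\supseteq\dots\supseteq U_q$ be sets of nodes of a graph. Suppose that for each $i<q$ there is an injection $U_{i+1}\to U_i\setminus U_{i+1}$ that moves every node by at most $\mu$. If every ball of radius $q\mu$ has fewer than $2^q$ nodes, then $U_q=\emptyset$.*

*Proof.* Suppose that $x\in U_q$, and let $N_i=|U_i\cap B(x,(q-i)\mu)|$. The injections give $N_i\ge2N_{i+1}$. Hence $N_0\ge2^q$, a contradiction. ∎

For the next lemma, $V$ is partitioned into atoms. Some atoms carry a label, which their nodes inherit. We are given a set $U$ of unlabeled nodes and, for each $z\in U$, a path $P_z$ from $z$ to a labeled node. Let $P_z^\circ$ be the part of $P_z$ before its first labeled node. The *conflict graph* is the unweighted graph on $U$ in which $z$ and $z'$ are adjacent if $P_z^\circ$ and $P_{z'}^\circ$ meet a common atom.

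**Lemma 12.** *Suppose that every ball of radius $2q^2$ in the conflict graph has fewer than $2^q$ nodes. In polynomial time one can label further atoms, each of which meets some $P_z^\circ$, such that all of $U$ is labeled and the following holds.*

*Every newly labeled node has a route to an initially labeled node on which all nodes have the same label. The route consists of forward subpaths of the paths $P_z$ and of at most $q^2$ jumps. Each jump connects two nodes of one newly labeled atom.*

*Proof.* We work in rounds. At the start of a round, the unlabeled nodes of $U$ become *active*. The *head* of an active node $z$ is the part of $P_z$ before the first node that is labeled at this moment.

While there is an active node $z$, we form a group. Its label is that of the node following the head of $z$. Put $Y_0=\{z\}$. Step $t=0,1,\dots$ does the following.

1. For every $y\in Y_t$, take the part of $P_y$ before the first node that is labeled at the start of the step. All atoms that meet this part receive the label of the group.
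2. Let $Y_{t+1}$ consist of the active nodes outside $Y_0\cup\dots\cup Y_t$ whose heads meet an atom labeled by this group.
3. If $|Y_{t+1}|\le|Y_0\cup\dots\cup Y_t|$, deactivate $Y_0\cup\dots\cup Y_{t+1}$ and end the group.

When a group starts, the heads of all active nodes are still unlabeled. Hence in item 1 the first labeled node on $P_y$ has the label of the group. A node labeled in step $t$ thus reaches a previously labeled node of the same label by one jump and one forward subpath.

If step $t$ is executed, then $Y_0\cup\dots\cup Y_t$ has at least $2^t$ nodes, all within distance $t$ of $z$ in the conflict graph. So a group has at most $q$ steps. Consequently, at most $q$ jumps lead to a node that was labeled before the round.

When a group ends, all of $Y_0\cup\dots\cup Y_t$ is labeled. The set $Y_{t+1}$ injects into this set, moving nodes by at most $2q$ in the conflict graph. By Lemma 11, all of $U$ is labeled after $q$ rounds. This gives at most $q^2$ jumps in total. ∎

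### A.2 The State

We now assume the hypotheses of Theorem 5 and put
$$h=5\delta,\qquad b=2qh,\qquad \beta=2qb,\qquad w=q\beta,\qquad s=6qw.$$
Then $w=20q^3\delta$ and $L=10q^3w$.

The algorithm has phases $1,\dots,q$ and maintains disjoint cells that are unions of atoms. A node is *covered* if it lies in a cell. After the phase of its birth, a cell gains no nodes, and it loses nodes only to newborn cells.

At birth, a cell $C$ receives a *skeleton* $S_C$ and *start times* $\theta_C\colon S_C\to\mathbb R$. They do not change in later phases. Define
$$T_C(x)=\min_{y\in S_C}\big(\theta_C(y)+\mathrm d(y,x)\big).$$
Let $T_j(x)$ be the minimum of $w$ and of all $T_C(x)$ with $C$ born in phases $1,\dots,j$. These functions are $1$-Lipschitz, and $w=T_0\ge T_1\ge\cdots$. The *zone* of a cell $C$ born in phase $i$ is
$$Z_C=\{x: T_C(x)\le T_{i-1}(x)+h\}.$$
If $x$ lies in $C$ after phase $j$, its arrival time inside the cell is
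$$F_j(x)=\min_{y\in S_C}\big(\theta_C(y)+\mathrm d_{G[C]}(y,x)\big)\ \ge\ T_j(x).$$

We maintain the following invariants after phase $j$.

- **(I1)** If $C$ was born in phase $i\le j$, then $S_C\subseteq C$ and $h\le\theta_C\le i\beta$, and $G[S_C]$ has radius at most $3q^3w+2qw$.
- **(I2)** Uncovered nodes have $T_j=w$. Covered nodes have $F_j\le T_j+3jq^2a$.
- **(I3)** Every node within distance $\delta$ of a cell $C$ lies in $Z_C$.
- **(I4)** If $C\ne C'$ were both born in phase $i\le j$, then no walk of length at most $2qw$ from $Z_C$ to $Z_{C'}$ has $T_{i-1}\ge i\beta$ on all its inner nodes. In particular, the two zones are disjoint, and no edge of length at most $w$ joins them.
- **(I5)** Any two distinct cells at distance at most $\delta$ are joined by an edge of length at most $w$ whose ends both have $T_j\le j\beta$.

They hold for $j=0$, when there are no cells.

For a covered node $x$, a *descent path* is a shortest path inside its cell from $x$ to a skeleton node $y$ attaining $F_j(x)$. Along this path, $F_j$ decreases by exactly the length traversed, and $F_j(y)=\theta_C(y)$. Since $3jq^2a\le3\delta$, the path has length at most $w+3\delta-h\le w$. With (I1), every cell therefore has strong diameter at most
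$$2(3q^3w+2qw+w)\le8q^3w\le L.\tag{4}$$
In particular, every cell has fewer than $2^q$ nodes.

### A.3 The New Skeletons

Fix a phase $j\le q$ and assume the invariants for $j-1$. We call the existing cells *old*, write $T=T_{j-1}$ and $F=F_{j-1}$, and fix a descent path $Q_x$ for every covered node $x$. Define the levels
$$\lambda_t=j\beta-(t+1)b\qquad(0\le t\le q).$$
They satisfy
$$j\beta\ge\lambda_t\ge(j-1)\beta+h,\qquad \lambda_t-qh\ge\lambda_{t+1}\quad(t<q).\tag{5}$$

**Bases.** A *$t$-link* is a walk of length at most $ts$ on which $T\ge\lambda_t$. Initially, all uncovered nodes are *active*. For an active node $c$, let $K_0(c)=\{c\}$, and let $K_t(c)$ be the set of active nodes joined by a $t$-link to $K_{t-1}(c)$. These sets increase with $t$, because active nodes have $T=w$. For $t\le q$, they lie within distance $sq(q+1)/2\le L/2$ of $c$.

While there are active nodes, take the largest $t\in\{0,\dots,q\}$ for which some active node $c$ has $|K_t(c)|\ge2^t$. By the size bound on balls, $t\le q-1$. By maximality,
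$$|K_{t+1}(c)|<2|K_t(c)|.\tag{6}$$
Create a new cell of *rank* $t$. Its *base* consists of $c$ and, for each $1\le i\le t$ and each node of $K_i(c)\setminus K_{i-1}(c)$, the nodes of one $i$-link from that node to $K_{i-1}(c)$. Then deactivate $K_{t+1}(c)$.

The base induces a subgraph of radius at most $st(t+1)/2\le3q^3w$, and $T\ge\lambda_t$ holds on it. Since the active set shrinks, the ranks chosen in one phase do not increase.

**Lemma 13.** *Consider two new cells, and let $t$ be the larger of their ranks. No walk of length at most $s$ on which $T\ge\lambda_{t+1}$ joins their bases.*

*Proof.* The cell created first has rank $t$. Let it come from $K_t(c)$, and let the other one come from $K_{t'}(c')$ with $t'\le t$. Extend the walk at both ends, along links of the two bases, to nodes of these sets. Each extension needs length at most $ts/2$, so the result is a $(t+1)$-link. Its end in $K_{t'}(c')$ would therefore have been deactivated when the first cell was created, a contradiction. ∎

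**Tendrils.** We treat each new cell $C$ separately. Let $t$ be its rank. Initially, $S_C$ is its base, with start time $\lambda_t$. The function $T_C$ and the zone $Z_C$ always refer to the current skeleton.

If $x\in Z_C$ and $y\in S_C$ attains $T_C(x)$, then every node $p$ on a shortest $y$-$x$-path satisfies
$$T(p)\ge T(x)-\mathrm d(p,x)\ge\theta_C(y)-h,\qquad\text{and}\qquad \mathrm d(y,x)\le w+h-\theta_C(y).\tag{7}$$

While $Z_C$ meets an old cell $A$ that $C$ has not yet *served*, we do the following.

1. Choose $x\in A\cap Z_C$ and $y\in S_C$ attaining $T_C(x)$. Put $\tau=\theta_C(y)-h$.
2. Form a walk, called a *tendril*. It follows a shortest $y$-$x$-path and then the longest initial part of $Q_x$ on which $T\ge\tau$.
3. Add its nodes to $S_C$ with start time $\tau$. A node that already has a smaller start time keeps it. Declare $A$ served by $C$.

By (7), $T\ge\tau$ holds on the whole tendril. Hence $\theta_C\le T$ holds on $S_C$ at all times.

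A tendril has *generation* $m$ if $\tau=\lambda_t-mh$. A tendril of generation $1$ starts on the base, and one of generation $m>1$ starts on a tendril of generation $m-1$. For $m\le q$, its length is at most $2w$, by (5), (7), and the bound on descent paths.

**Lemma 14.** *All tendrils have generation at most $q-1$. Every node in the zone of a new cell has $T>(j-1)\beta$, and the new cells satisfy (I4).*

*Proof.* Suppose that $C$ has a tendril of generation $q$. Then it has a chain of tendrils of generations $1,\dots,q$, each after the first starting on the previous one. They serve $q$ distinct old cells and contain a node of each. There are at most $q-1$ earlier phases, so two of these cells were born in the same phase $i<j$. The chain contains a walk of length at most $2qw$ between them. On this walk,
$$T_{i-1}\ge T\ge\lambda_t-qh>(j-1)\beta\ge i\beta.$$
By (I3), its ends lie in the zones of the two cells. This contradicts (I4).

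Now let $x\in Z_C$. Follow the path in (7) back to the skeleton, and then follow at most $q-1$ tendrils back to the base. This walk has length at most $2qw$, and on it
$$T\ge\lambda_t-qh\ge\lambda_{t+1}>(j-1)\beta.$$
This proves the second claim.

A walk violating (I4) for two new cells could be extended in this way at both ends. The result would join their bases and have length at most $6qw=s$, contradicting Lemma 13. ∎

The lemma and (5) also give the bounds in (I1) on the start times and radii of the new skeletons.

### A.4 Updating the Cells

The *core* of a new cell $C$ is $V_C=\{x:T_C(x)\le T(x)\}$. It contains $S_C$. If $x\in V_C$, then a shortest path from $x$ to the skeleton node attaining $T_C(x)$ stays in $V_C$, because $T$ is $1$-Lipschitz. Since the new zones are disjoint, $T_j=T_C$ on $V_C$. Outside all cores, $T_j=T$.

We label atoms by cells in three steps.

1. Every atom that meets a core $V_C$ gets the label $C$. It lies in $Z_C$ because $2a\le h$, so no atom gets two labels.
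2. Every atom of an old cell $A$ that contains the last node of some $Q_x$ gets the label $A$. That node lies in $S_A$ and so has $T\le(j-1)\beta$. By Lemma 14, its atom was not labeled in step 1.
3. For each old cell $A$, apply Lemma 12 to the unlabeled nodes $z\in A$ with $P_z=Q_z$. Its hypothesis holds because $|A|<2^q$.

The label classes are the cells after phase $j$. The paths in step 3 stay inside $A$, so every node of $A$ remains in $A$ or joins a new cell.

**Lemma 15.** *Invariants (I1)–(I5) hold after phase $j$.*

*Proof.* Define the *cost* of a walk that stays inside the class of a cell $C$ and ends at $y\in S_C$ as its length plus $\theta_C(y)$. We first show that every labeled node $z$ starts such a walk of cost at most $T_j(z)+3jq^2a$.

Let $p$ be labeled $C$ in step 1, and let $x\in V_C$ lie in its atom. Walking to $x$ inside the atom and then to the skeleton inside $V_C$ costs at most
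$$a+T_j(x)\le T_j(p)+2a.$$
This proves the claim for $p$. If $p$ belonged to an old cell, the cost is also at most $F(p)+2a$.

Let $p$ be labeled $A$ in step 2, because of a node $y$ in its atom. Walking to $y$ costs at most
$$a+\theta_A(y)=a+F(y)\le F(p)+2a.$$

Let $z$ be labeled in step 3. Its route ends at a node $p$ of the same old cell that was labeled in step 1 or 2. Replace each jump by a path of length at most $a$ inside its atom. A jump raises $F$ by at most $a$, and a forward subpath lowers $F$ by exactly its length. So the walk to $p$ has length at most $F(z)-F(p)+2q^2a$. Continuing from $p$ gives a total cost of at most $F(z)+2q^2a+2a$.

Thus every node $z$ labeled in step 2 or 3 has a walk of cost at most
$$F(z)+3q^2a\le T(z)+3jq^2a.$$
Such a node lies in no core, so $T(z)=T_j(z)$. This proves the claim.

*Invariants (I3) and (I4).* By the claim, every node $z$ of a new cell $C$ has $T_C(z)\le T(z)+3\delta$. Nodes within distance $\delta$ of $z$ thus satisfy $T_C\le T+5\delta$ and lie in $Z_C$. Old cells have only shrunk, so (I3) holds. Invariant (I4) is given by Lemma 14 for the new cells and is unchanged for the old ones.

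*Invariants (I1) and (I2).* The new cells lie in their zones. By Lemma 14,
$$\text{a covered node with }T\le(j-1)\beta\text{ keeps its cell.}\tag{8}$$
In particular, old cells keep their skeletons. New cells contain their cores and hence their skeletons. This completes (I1), and the claim now gives the bound on $F_j$. A node that is still uncovered lies in no core, so it has $T_j=T=w$.

*Invariant (I5).* Two old cells at distance at most $\delta$ were within that distance before the phase. By (8), the edge provided by (I5) still joins them. Two new cells are at distance more than $\delta$, by (I3) and (I4).

It remains to consider a new cell $C$ and an old cell $A$ at distance at most $\delta$. By (I3), $A$ meets $Z_C$, so $C$ has served $A$. Let $x$ and $\tau$ belong to that tendril, and let $v\in Q_x$ be its last node. Then $v\in C$ and $T_j(v)\le\tau\le j\beta$.

The last node of $Q_x$ has $T\le(j-1)\beta<\tau$. Hence $v$ has a successor $u$ on $Q_x$, and $T(u)<\tau$. Every node $p$ of $Q_x$ from $u$ onwards satisfies
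$$T_j(p)\le F(p)\le F(u)\le T(u)+3\delta<\tau+h\le j\beta.$$

Follow $Q_x$ from $v$ to the first node outside $C$. Such a node exists, because the last node of $Q_x$ remains in $A$. The edge leading to it has length at most $w$, so by (I3) and (I4) the node does not lie in another new cell. It belonged to $A$ before the phase, so it still belongs to $A$. This edge joins $C$ and $A$, and both its ends have $T_j\le j\beta$. ∎

*Proof of Theorem 5.* Let $U_j$ be the set of nodes uncovered after phase $j$. The sets $K_{t+1}(c)$ deactivated in phase $j$ partition $U_{j-1}$, and each has diameter at most $L$. By (6), more than half of each set lies in a base and becomes covered. So there is an injection $U_j\to U_{j-1}\setminus U_j$ that moves nodes by at most $L$. Lemma 11 gives $U_q=\emptyset$.

After phase $q$, the cells therefore partition $V$. By (4) and (I5), they form an $(L,\delta)$-brick partition.

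We may stop as soon as all nodes are covered. At most $n$ cells are born, and each serves every other cell at most once. Links, tendrils and descent paths are found by shortest-path computations, so the running time is polynomial. ∎

## B Deferred Material for Section 4

*Proof of Lemma 8.* Let $D(v)$ be the distance from $v$ to the nearest center. The greedy choice gives
$$D(v)\le(2+\sigma)\rho(v),\qquad \mathrm d(c,c')>(2+\sigma)\max\{\rho(c),\rho(c')\}$$
for all nodes $v$ and all distinct centers $c,c'$.

*The Best-stage.* On $B(c,\rho(c))$ we have $\rho\le2\rho(c)$. By (3), a brick that meets this ball lies in $B(c,(1+2\eta)\rho(c))$. Since $4\eta\le\sigma$, the center $c$ is the unique nearest center of all nodes of the brick. Hence no brick is received twice.

We label the received bricks by their centers. A node $p$ labeled $c$ can walk inside its brick to $B(c,\rho(c))$ and then along a shortest path to $c$. All nodes on this walk are labeled $c$, and its length is at most
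$$D(p)+2\eta\rho(p).\tag{9}$$

A node $z$ that is not labeled in this stage has $D(z)>\rho(c)$ for its nearest center $c$. Since $\rho(z)\le D(z)+\rho(c)$, we obtain
$$D(z)/3\le\rho(z)\le2D(z).\tag{10}$$

*The Fill-stage.* Let $\gamma=1/(50q^2)$ and $R_i=(1+\gamma)^i$ for $i\in\mathbb Z$. Layer $i$ consists of the nodes with $R_{i-1}<D\le R_i$. We process the non-empty layers in increasing order. For layer $i$, we apply Lemma 12 with the bricks as atoms. The set $U$ consists of the currently unlabeled nodes of the layer, and $P_z$ is a shortest path from $z$ to a nearest center.

We check the hypothesis of that lemma. All centers and all lower layers are labeled, so $P_z^\circ$ lies in $U$ and has length at most $\gamma R_i$. By (3) and (10), a brick that meets $U$ has strong diameter at most $2\eta R_i\le2\gamma R_i$. Neighbors in the conflict graph are thus at distance at most $4\gamma R_i$ in $G$. A ball of radius $2q^2$ around $z$ in the conflict graph therefore lies within distance
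$$8q^2\gamma R_i<R_i/6\le\rho(z)$$
of $z$. So it has fewer than $r\le2^q$ nodes, as required.

*Distances to the centers.* Let $v$ be labeled while layer $i$ is processed. The forward subpaths of its route lower $D$ by exactly their length. Each jump can be replaced by a path of length at most $2\eta R_i$ inside a brick, and it raises $D$ by at most the same amount. Hence $v$ reaches a previously labeled node $v'$, inside its cluster, by a walk of length at most
$$D(v)-D(v')+4q^2\eta R_i.$$

We repeat this from $v'$ until we reach a node $p$ labeled in the Best-stage. The index of the layer being processed decreases each time, and $\sum_{k\le i}R_k\le100q^2R_i$. The brick of $v$ contains a node $z\in U$, so $R_i\le6\rho(z)\le7\rho(v)$ by (3). The walk from $v$ to $p$ therefore has length at most
$$D(v)-D(p)+2800q^4\eta\rho(v)\le4\rho(v).$$
In particular, $\rho(p)\le5\rho(v)$. Adding (9), we reach the center by a walk of length at most
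$$D(v)+(2800q^4+10)\eta\rho(v)\le D(v)+\sigma\rho(v)\le(2+\varepsilon/2)\rho(v).$$
For the nodes labeled in the Best-stage, the same bound follows directly from (9). ∎
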